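# Anomaly Detection with Rejection under Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomaly detectors are trained without labels, so one of the few checks available to a user is whether their predictions survive retraining. A reject option lets a detector withhold those that would not. Perini and Davis showed that a constant threshold on a stability score rejects an $O(\sqrt{T/n})$ fraction of the inputs at tolerance $2e^{-T}$. However, their analysis keeps the anomaly scores fixed and only resamples the decision threshold. In this paper, the whole detector is retrained, and two independent runs must not contradict each other *anywhere* in the input space. For detectors that use $m$ examples and have dual VC dimension $d^*$, we prove that the minimax rejection rate with $n$ examples is
$$\Theta\Big(\min\big\{1,\sqrt{m(d^*+T)/n}\big\}\Big)$$
whenever $T\ge 2\ln n+30$. A label-free rule with a constant threshold and a fixed random seed attains this rate without increasing the expected number of mistakes. Moreover, finite VC dimension $d$ characterizes the classes on which such stability is always achievable, and the worst-case number of examples is $2^{\Theta(d)}$. The exponential lower bound holds even for nearly perfect detectors and with access to labels.

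## 1 Introduction

Anomaly detection flags inputs that depart from the bulk of the data, such as faulty machines or fraudulent payments. Acting on an alarm is costly, and there are usually no labels to confirm it. A user therefore has good reason to ask whether the alarm would also have been raised had the detector been trained on another sample of the same data.

Learning to reject [3] offers a way to handle this: the detector abstains when its prediction is unreliable. Perini and Davis [1] brought this idea to unsupervised detection. Their method, RejEx, applies a constant threshold to the stability score ExCeeD [2], and they bound its rejection rate and cost. The message is that only a few inputs are unstable, so stability is cheap.

Unfortunately, ExCeeD accounts for only one effect of retraining, namely the movement of the decision threshold. The scores move as well. Consider a detector that scores by one of two independent coordinates, where the training data select each coordinate with probability $1/2$. With contamination $\gamma$, retraining changes on average a $\gamma(1-\gamma)$ fraction of its predictions, while ExCeeD reports almost all of them as stable.

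Other approaches cover full retraining only in part. Abstaining ensembles protect one input at a time and may reject almost everything [9, 10]. Pointwise replicability also protects one input at a time [7, 8]. Exact replicability protects all inputs [4], but is impossible even for learning a threshold [5, 6].

This paper determines how much rejection is needed to protect all inputs at once. We make three contributions.

First, we give a label-free rule for any detector of finite VC dimension. With high probability, all its accepted predictions agree with one function that does not depend on the training set. It needs no margin or density assumption.

Second, we prove that its rejection rate is optimal up to a constant, jointly in all four parameters. The lower bound applies to every method, including methods that know the detector's code.

Third, we prove that the number of examples must grow exponentially with the VC dimension in the worst case. Below that size, every stable method performs essentially like a coin toss, although a linear number of examples suffices for accurate detection.

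## 2 Preliminaries and notation

**Anomaly detection.** Examples are drawn i.i.d. from a distribution $P$ on $\mathcal X$. A *detector* $A$ with *block size* $m$ maps $m$ examples, and possibly private randomness, to a function $h\colon\mathcal X\to\{0,1\}$. This step includes fitting the scores and setting the decision threshold. The value $1$ *flags* an input and the value $0$ *passes* it. We write
$$p(x)=\mathbb P(A\text{ flags }x),$$
where the probability is over training. The true label $Y$ may have any joint law with the test input $X\sim P$. We assume the usual measurability conditions. All our lower bounds use finite input spaces.

**Dimensions.** Let $\mathcal H$ be a class containing the possible outputs of $A$, and let $d$ be its VC dimension. Its *dual VC dimension* $d^*$ is the largest $r$ for which some $h_1,\dots,h_r\in\mathcal H$ take all $2^r$ joint values as $x$ varies. It always holds that $d^*<2^{d+1}$ [18].

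**Learning to reject.** A *rejector* $R$ maps a sample $S$ of $n$ examples and a random seed to a function $R_S\colon\mathcal X\to\{0,1,\circledR\}$, where $\circledR$ means abstention. The seed is independent of the data and is kept when the model is retrained. The rejector may depend on $A$ in any way and may also use private randomness. We write $\hat Y=R_S(X)$.

**Definition 2.1 (Stability).** Two outputs *contradict* each other if, at some $x\in\mathcal X$, one flags and the other passes. A rejector is *$\delta$-stable* if, for every $P$, two runs with independent samples and the same seed contradict each other with probability at most $\delta$.

**Definition 2.2 (Rejection rate and faithfulness).** The *rejection rate* is $\mathcal R=\sup_P\mathbb P(\hat Y=\circledR)$. A rejector is *$\kappa$-faithful* to $A$ if, for every law of $(X,Y)$,
$$\mathbb P(\hat Y=1-Y)\le \mathbb P(A\text{ mislabels }X)+\kappa .$$
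These probabilities are over the seed, the training data and the test example.

Because the labels are unknown, faithfulness asks for no loss under any labeling.

## 3 Methodology

We study the following problem.

***Given:*** $n$ unlabeled examples, a detector $A$, and a tolerance $2e^{-T}$ with $T\ge1$;

***Do:*** Find a $2e^{-T}$-stable rejector that is faithful to $A$ and has the smallest rejection rate.

We first give a rule and prove its stability (Sec. 3.1). We then bound its rejection rate and cost, and show that the rate is optimal (Sec. 3.2). Finally, we determine the dependence on the VC dimension (Sec. 3.3).

### 3.1 Setting the Rejection Threshold

Suppose $n\ge m$. Split the data into $k=\lfloor n/m\rfloor$ disjoint blocks and train $A$ on each, obtaining $h_1,\dots,h_k$. Let $\hat p(x)=\frac1k\sum_i h_i(x)$, and let the seed $\theta$ be uniform on $[0,1]$. We use $|\hat p(x)-\theta|$ as the confidence and set the constant threshold
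$$\tau=C_0\sqrt{(d^*+T)/k}.$$
The rule is
$$R_S(x)=\begin{cases}1&\text{if }\hat p(x)>\theta+\tau,\\ 0&\text{if }\hat p(x)<\theta-\tau,\\ \circledR&\text{otherwise.}\end{cases}\tag{1}$$

Here $C_0$ is the universal constant in the VC inequality [19]. For $k$ i.i.d. draws and a family of events of VC dimension $D$, this inequality states that all empirical frequencies are within $C_0\sqrt{(D+T)/k}$ of their probabilities, except with probability $e^{-T}$.

**Theorem 3.1 (Stability).** *For every $P$, with probability at least $1-e^{-T}$, the following holds for all $x$ and all $\theta$: if rule (1) accepts $x$, it predicts $\mathbb 1\{p(x)>\theta\}$. In particular, the rule is $2e^{-T}$-stable.*

*Proof.* The $h_i$ are i.i.d., and the events $\{h:h(x)=1\}$, indexed by $x$, have VC dimension $d^*$. Hence $\sup_x|\hat p(x)-p(x)|\le\tau$ with probability at least $1-e^{-T}$. On this event, flagging $x$ implies $p(x)>\theta$ and passing it implies $p(x)<\theta$. ∎

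The guarantee therefore covers inputs chosen after inspecting both trained models.

### 3.2 The Optimal Rejection Rate

**Theorem 3.2 (Rejection rate and cost).** *For every $P$ and every $x$, rule (1) rejects $x$ with probability at most $2\tau$, flags it with probability at most $p(x)$, and passes it with probability at most $1-p(x)$.*

*Hence it is $0$-faithful and $\mathcal R=O(\sqrt{m(d^*+T)/n})$. For any nonnegative costs of false positives and false negatives, even instance-specific ones, and rejection cost $c_r\ge 0$, its expected cost is at most that of $A$ plus $2\tau c_r$.*

*Proof.* Given the data, rejection requires $\theta$ to fall in an interval of length $2\tau$. Flagging requires $\theta<\hat p(x)$, which has probability $\mathbb E\hat p(x)=p(x)$. Passing is symmetric. Integrating over $(X,Y)$ gives the remaining claims. ∎

Compared with the bound for fixed scores, there is a factor $\sqrt m$ and an additional term $d^*$. Both are necessary, even if a constant increase in the error is allowed.

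**Theorem 3.3 (Optimality).** *There is a universal $c>0$ with the following property. For all integers $n,m,D\ge1$ and all $T\ge2\ln n+30$, some detector with block size $m$ and $d^*\le D$ forces every $2e^{-T}$-stable, $10^{-3}$-faithful rejector with $n$ examples to have*
$$\mathcal R\ge c\,\min\Big\{1,\sqrt{m(D+T)/n}\Big\}.$$

*Proof sketch.* We move through a sequence of distributions along which the detector's flagging probability rises by a constant. Stability implies that, at each step, the rejector's flagging probability can rise by little more than its probability of rejecting. A change of measure allows steps of size $\sqrt{mT/n}$. Steps of size $\sqrt{mD/n}$ come from an input that is adapted to the sampling noise but has the law of an ordinary test input from the viewpoint of either run. Supplement A gives the proof. ∎

Rejecting everything is always stable and faithful. Thus Theorems 3.1–3.3 determine the minimax rejection rate up to a constant, for every $\kappa\in[0,10^{-3}]$.

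### 3.3 The Dependence on the VC Dimension

The dual dimension can be exponential in $d$. Theorem 3.3 does not show that this cost is real, because the class behind its $D$ term also has large VC dimension. One might hope to remove the cost by choosing the predictor more carefully, as was recently done for sample compression [14]. The next theorem rules this out.

**Theorem 3.4 (Exponential lower bound).** *Let $d\ge200$ and $\gamma\in(0,1)$. There are a finite input space, a class $\mathcal H$ of VC dimension at most $d$, and a prior over laws of $(X,Y)$ with the following properties. Each law satisfies $Y=h(X)$ for some $h\in\mathcal H$, and the expected contamination is $\gamma$.*

*(a) For every $\varepsilon\in(0,1/2)$, an unsupervised detector with outputs in $\mathcal H$ and block size $O(\frac d\varepsilon\log\frac1\varepsilon)$ has error at most $\varepsilon$ under each of these laws.*

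*(b) Every $\delta$-stable rejector with $n$ examples, even one that receives their labels, satisfies under the prior*
$$\mathbb P(\hat Y=1\mid Y=1)+\mathbb P(\hat Y=0\mid Y=0)\le1+\delta+12n^2\,2^{-d/40}.$$

A coin toss makes the left-hand side equal to $1$. So does a method that passes all normal inputs and rejects all anomalies.

*Proof sketch.* We build a graph whose cliques carry the distributions. For almost every pair of samples from one clique, some vertex looks like a typical normal input to the first sample and a typical anomaly to the second. The difficulty is to extend the labelings of the cliques to the whole graph with small VC dimension. We make the graph locally tree-like and extend each labeling outward by a vote among the vertices that already deviate from their local labels. This keeps the number of deviations in every clique bounded. Supplement B gives the proof. ∎

Let $k(\mathcal H)$ be the least $k$ with the following property. Every detector with outputs in $\mathcal H$, of any block size $m$, has a $\frac1{10}$-stable rejector that uses $km$ examples and satisfies
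$$\mathbb P(\hat Y\ne Y)\le\mathbb P(A\text{ mislabels }X)+\tfrac1{10}$$
for every law. Here rejections count as failures.

**Corollary 3.5.** *$k(\mathcal H)$ is finite if and only if $\mathcal H$ has finite VC dimension. Its largest value over classes of VC dimension at most $d$ is $2^{\Theta(d)}$.*

*Proof.* Theorems 3.1 and 3.2 give $k(\mathcal H)=O(d^*+1)=O(2^d)$.

For the lower bound, apply Theorem 3.4 with $\gamma=1/2$ and $\varepsilon=1/10$, so that $m=O(d)$. The left-hand side in (b) must be at least $1.6$, which forces $km\ge2^{d/80}/5$.

Finally, a class of infinite VC dimension contains a copy of each of these finite classes on a shattered set. ∎

*Remark.* The lower bounds persist if stability is required only on the support of $P$. On a finite space, mix $P$ with the uniform distribution and let the mixing weight tend to zero.

## 4 Related work

Three lines of research are connected to these results.

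**1) Stability through abstention.** RejEx [1] is our starting point. Selective ensembles [9] and self-consistent ensembles [10] abstain when a vote is close. Their guarantees concern a fixed input, and they give no distribution-free bound on abstention. The inflated argmax [11] gives stability under the removal of one training example. Replicable conformal prediction [12] stabilizes the calibration threshold of a given score.

**2) Replicability.** Without rejection, Definition 2.1 is replicability [4], which requires finite Littlestone dimension [5, 6]. Hopkins, Impagliazzo and Ye [7] avoid this barrier by requiring agreement only at each fixed input, or on most inputs. Zhang [8] studies the optimal sample complexity of the pointwise version. Comparing a vote with a shared random threshold, as in (1), comes from [4, 7]. Outputs that concentrate in the supremum norm appear in work on private regression [24], where they are derived from online learnability.

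**3) The dual VC dimension.** Uniform convergence of a vote over all inputs is the device of Moran and Yehudayoff [13]. Rule (1) combines it with the random threshold and a rejection band, so our main technical work lies in the lower bounds. Cai et al. [14] removed the exponential dependence from sample compression, while Hanneke and Shaeiri [15] showed that it remains for proper compression. Montasser [16] proved a lower bound in $d^*$ on oracle calls in robust learning. Our lower bounds restrict neither the form of the predictor nor its access to the class.

Our construction uses Otto's coset-acyclic groups [17]. Its graded, tree-like geometry was suggested by free pseudospaces in model theory [23], and Lemma B.1 adapts a standard property of layerings of chordal graphs [22].

## 5 Consequences

We address three questions about the use of these results.

**Q1. What is the rate for standard detectors?** Suppose $\mathcal X=\mathbb R^q$ and every output is a Boolean combination of at most $s$ balls or halfspaces. This covers the nearest-neighbor distance detector with $s=m$. It also covers isolation forests and histogram detectors, with $s$ the number of cuts.

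Lifting to halfspaces in $\mathbb R^{q+1}$ shows that $r\ge q+1$ outputs take at most $(ers/(q+1))^{q+1}$ joint values. Hence $d^*=O(q\log 2s)$ and
$$\mathcal R=O\Big(\sqrt{m(q\log2s+T)/n}\Big).$$
The exponential worst case does not arise for these detectors.

**Q2. What follows for supervised learning?** Theorems 3.1 and 3.2 also apply to labeled blocks. Empirical risk minimization has expected excess error at most $\varepsilon$ with $m=O(d/\varepsilon^2)$. Thus every VC class has a $2e^{-T}$-stable agnostic learner with expected excess error at most $\varepsilon$ and rejection rate at most $\rho$, using
$$O\big(d(d^*+T)/(\varepsilon^2\rho^2)\big)$$
examples. An arbitrarily small rejection rate therefore removes the Littlestone barrier to replicability.

By Theorem 3.4, the worst-case price is exponential in $d$. In contrast, protecting one fixed input needs only $O(T/\rho^2)$ blocks, by Hoeffding's inequality.

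**Q3. Is the seed needed?** It is needed for faithfulness. Let $A$ flag everything or nothing, each with probability $1/2$. At each $x$, a $\delta$-stable rejector without a seed outputs one of the two labels with probability at most $\sqrt{\delta/2}$. Taking that label as the truth gives $\mathcal R\ge\frac12-\kappa-\sqrt{\delta/2}$.

The seed can be dropped at the price of a constant factor. With $\theta=1/2$, $\tau=1/6$ and $k=O(d^*+T)$, rule (1) is still stable. Markov's inequality bounds its mistakes and rejections together by three times the error of $A$.

## 6 Conclusion and Limitations

We studied rejection when the whole detector is retrained and no accepted prediction may be reversed. A constant threshold on a vote achieves this at the minimax rejection rate. Finite VC dimension characterizes when it is always possible, and the worst-case number of examples is exponential in that dimension.

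**Limitations.** The benchmark is the detector trained on $m$ examples rather than on all $n$; Theorem 3.3 shows that this is unavoidable in general. The bounds on rejection and cost are averages over the seed. The optimality result assumes $T\ge2\ln n+30$. We do not determine the constant in the exponent of $2^{\Theta(d)}$, and the class that attains the lower bound is very large and not geometric. We report no experiments.

# Supplement

This supplement proves (A) the lower bound on the rejection rate and (B) the exponential lower bound. Auxiliary notation is local to each part.

## A Proof of Theorem 3.3

Put $\delta=2e^{-T}$, $\kappa=10^{-3}$ and $\beta=1-(1-\frac1{2m})^m>0.39$.

We use the following observation twice. Suppose that in experiments $t=0,\dots,J$ a test input is flagged, passed and rejected with probabilities $F_t$, $Q_t$ and $r_t$. If $F_{t+1}+Q_t\le1+\eta$ for all $t<J$, then
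$$F_J-F_0\le\sum_{t<J}r_t+J\eta.\tag{2}$$

### A.1 The case $D<3T$

Let $\mathcal X=\{\circ,+,-\}$. The detector flags $\circ$ if its block contains an example other than $\circ$ and the first such example is $+$. It flags nothing else, so $d^*=1$.

Put $J=\lceil2\sqrt{n/(mT)}\rceil$ and $\xi_t=\frac14+\frac t{2J}$. Let $P_t$ give the three points masses
$$1-\frac1{2m},\qquad\frac{\xi_t}{2m},\qquad\frac{1-\xi_t}{2m}.$$
Then $p(\circ)=\beta\xi_t$. We take $\circ$ as the test input, so $r_t\le2\mathcal R$.

A direct computation gives $\chi^2(P_{t+1}\|P_t)\le\frac2{3mJ^2}\le\frac T{6n}$. Consider a run on $P_t$ and a run on $P_{t+1}$ with the same seed. By Cauchy–Schwarz and stability under $P_t$, they contradict each other with probability at most $\eta=\sqrt{\delta e^{T/6}}$. Hence (2) applies, and $J\eta<10^{-4}$ by the assumption on $T$.

Label $\circ$ by $1$ under $P_J$ and by $0$ under $P_0$, and label the other points by fair coins. Faithfulness gives
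$$F_J\ge\beta\xi_J-2(\kappa+\mathcal R),\qquad F_0\le\beta\xi_0+2(\kappa+\mathcal R).$$
Together with (2), this yields $(2J+4)\mathcal R\ge0.18$. Thus $\mathcal R\ge0.01\min\{1,\sqrt{mT/n}\}$, which proves the theorem in this case.

### A.2 The case $D\ge3T$

The next lemma lets us change the correlation that one run sees while leaving the other run's view unchanged.

**Lemma A.1.** *Let $\lambda>0$ and $\lambda'=\max\{\lambda,1\}$. Let $\xi$ be uniform on $[\frac14,\frac34]$, and let $\varphi(\xi)=\operatorname{sign}(\xi-\frac12)$. Given $\xi$, let $Z$ be a pair of independent Poisson variables with means $\lambda\xi$ and $\lambda(1-\xi)$. For $0<s\le1/(16\sqrt{\lambda'})$, there is a function $\psi(\xi,Z)$ such that*
$$|\psi|\le\tfrac12,\qquad\mathbb E[\psi\mid\xi]=0,\qquad\mathbb E[\psi\mid Z]=s\,\mathbb E[\varphi(\xi)\mid Z].$$

*Proof.* We claim that, for bounded $f$ and $g$,
$$|\mathbb E\,\varphi(\xi)f(Z)|\le8\sqrt{\lambda'}\;\mathbb E|f(Z)-g(\xi)|.\tag{3}$$
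By integrating over level sets and using $\mathbb E\varphi=0$, it suffices to treat indicators $f$ and $g$. Put $q(\xi)=\mathbb E[f(Z)\mid\xi]$. Then
$$\mathbb E|f-g|\ge\mathbb E\min\{q,1-q\},\qquad|\mathbb E\varphi q|\le\min\{\mathbb Eq,\mathbb E(1-q)\}\le\tfrac12.$$
The Fisher information is at most $16\lambda/3$, so Cauchy–Schwarz gives $|q'|\le2\sqrt{\lambda'}$.

If $q$ never equals $1/2$, it stays on one side of $1/2$, and (3) follows from the last display. Otherwise $\min\{q,1-q\}\ge1/4$ on an interval of length $1/(8\sqrt{\lambda'})$. Its expectation is then at least $1/(16\sqrt{\lambda'})$, and (3) follows again.

By (3), the map $f(Z)-g(\xi)\mapsto s\,\mathbb E\varphi f$ is a well-defined linear functional of norm at most $1/2$ on a subspace of $L^1$. Extend it by Hahn–Banach, and let $\psi\in L^\infty$ represent the extension. ∎

**The detector.** Put $K=\lfloor D/2\rfloor$ and $L=10^6n^2$. The input space consists of *queries* $(j,a)\in[L]\times\{\pm1\}^K$ and *keys* $v\in([K]\times\{\pm1\})^L$. We call $j$ the *slot* of a query.

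For a key $v$, the function $h_v$ flags $(j,a)$ exactly when $a_i=b$, where $v_j=(i,b)$. It flags no key. The detector outputs $h_v$ for the first key in its block, and the zero function if there is none. Since all keys receive the same predictions,
$$d^*\le\log_2(L2^K+1)\le K+3T/2\le D.$$

**Poisson samples.** Replace the rejector by one that receives a Poisson number of examples with mean $30n$. It runs the original rejector on the first $n$ examples, and rejects everything if there are fewer. It remains stable and faithful, and its rejection rate satisfies $\mathcal R'\le\mathcal R+e^{-25n}$.

Put $\lambda=15n/(mK)$ and $J=\lceil16\sqrt{\lambda'}\rceil\le66\sqrt n$. Take $\psi$ from Lemma A.1 with $s=1/J$.

**The prior.** Draw the following independently for each slot $j$.

1. Draw $t_j\in\{0,\dots,J\}$. With probability $1/2$ it is uniform on this set, and otherwise it is uniform on $\{0,J\}$. Put $u_j=t_j/J-1/2$.
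2. Independently for $i\in[K]$, draw $\xi_{ji}$ uniformly from $[\frac14,\frac34]$, and then a sign $a_{ji}$ with mean $u_j\varphi(\xi_{ji})$.

The distribution $P$ spreads mass $1-\frac1{2m}$ evenly over the queries $(j,a_j)$. With the remaining mass it draws a key with independent entries $v_j=(i,b)$, where $i$ is uniform and $b=+1$ with probability $\xi_{ji}$.

Let $F_t,Q_t,r_t$ refer to the query $(j,a_j)$ conditionally on $t_j=t$. By symmetry they do not depend on $j$, and
$$\sum_tr_t\le4(J+1)\mathcal R'.\tag{4}$$

**Faithfulness.** Given $u_j=u$, the detector flags the query of slot $j$ with probability $\beta(\frac12+\frac u8)$. Label this query by $1$ if $t_j=J$ and by $0$ if $t_j=0$. Label all other inputs by fair coins.

The two endpoint groups have the same expected mass $w\ge1/8$. The detector's expected error is $\frac12-w\beta/8$. The rejector's is at least $\frac12-w(F_J-F_0)-\mathcal R'$. Therefore
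$$F_J-F_0\ge\beta/8-8(\kappa+\mathcal R')\ge0.04-8\mathcal R'.\tag{5}$$

**One step.** Fix $j$ and $t<J$, and put $u=t/J-1/2$. Draw $P$ conditionally on $t_j=t$, and draw two samples $S,S'$ from it.

Let $Z_i$ be the pair counting the keys in $S$ with $v_j=(i,+1)$ and with $v_j=(i,-1)$. Define $Z_i'$ from $S'$ in the same way. The triples $(\xi_{ji},Z_i,Z_i')$ are i.i.d. Given $\xi_{ji}$, the pairs $Z_i$ and $Z'_i$ are independent and distributed as in Lemma A.1.

*Censor* a sample by deleting its queries in slot $j$. This changes it with probability at most $30n/L$. The censored sample can be generated from its counts and the parameters of the other slots, by a procedure that does not involve the parameters of slot $j$.

Now draw new signs $a_i$, conditionally independently, with means
$$u\varphi(\xi_{ji})+\psi(\xi_{ji},Z_i')\in[-1,1],$$
and let $x=(j,a)$. Lemma A.1 gives
$$\mathbb E[a_i\mid Z_i]=u\,\mathbb E[\varphi\mid Z_i],\qquad\mathbb E[a_i\mid Z_i']=(u+1/J)\,\mathbb E[\varphi\mid Z_i'].$$
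So $x$ and the censored $S$ have exactly the joint law of the true query and the censored sample given $t_j=t$. Likewise, $x$ and the censored $S'$ have that law given $t_j=t+1$.

The first run passes $x$ while the second flags it with probability at most $\delta$. Accounting for censoring four times gives
$$F_{t+1}+Q_t\le1+\eta,\qquad\eta=\delta+120n/L.$$
Here $J\eta\le0.008$. Combining (2), (4) and (5) gives $(4J+12)\mathcal R'\ge0.032$, and hence $\mathcal R\ge0.006/J$. Since $J=O(\max\{1,\sqrt{n/(mD)}\})$, the theorem follows. ∎

## B Proof of Theorem 3.4

We first define a class of small VC dimension on a suitable graph (B.1–B.2). We then construct a highly symmetric graph of this kind (B.3) and derive the lower bound (B.4). Throughout,
$$M=\lfloor2^{d/40}/3\rfloor,\qquad N=2^{d+2}\,d\,M^{M+1}.$$

Consider a finite graph $\Gamma$ with a *level* $\ell(v)\in[M]$ for each vertex, where adjacent vertices have different levels. Each ordered pair of adjacent vertices carries a bit $c(u,v)$, which we read as the label that $v$ suggests for $u$. A vertex $u$ of a clique $K$ is *split in $K$* if $c(u,\cdot)$ is not constant on $K\setminus\{u\}$.

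We call $\Gamma$ *admissible* if

- **P1.** it has no induced cycle of length between $4$ and $N$;
- **P2.** every clique has at most one split vertex.

Both properties pass to induced subgraphs.

### B.1 The class

Let $\Gamma$ be admissible and fix a vertex $w$, the *root*. Let $D$ be the set of vertices reachable from $w$ by paths of decreasing level, including $w$.

The *age* $a(y)$ of $y\in D\setminus\{w\}$ is the largest level of a neighbor of $y$ in $D$. A neighbor attaining it is a *parent* $t(y)$. Put $a(w)=M+1$. Let $O(y)$ be the set of neighbors of $y$ in $D$ of strictly greater age. Since $a(v)>\ell(v)$ for all $v\in D$, we have $t(y)\in O(y)$.

**Lemma B.1.** *Let $K\subseteq D\setminus\{w\}$ be a clique whose vertices all have the same age. Then $\bigcup_{y\in K}O(y)$ is a clique, and the sets $O(y)$ are nested. Moreover, the vertices of $K$ have a unique, common parent.*

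*Proof.* Let $a$ be the common age, and suppose that distinct $u,v$ in the union are not adjacent. Follow parents from $u$ and from $v$ up to $w$. Apart from $u$ and $v$, all visited vertices have level above $a$. They therefore neither belong to $K$ nor have a neighbor in $K$.

Take a shortest $u$–$v$ path through these vertices and a shortest $u$–$v$ path through $K$. Together they form an induced cycle of length between $4$ and $2M+1$, contradicting P1. So the union is a clique.

If $u\in O(y)\setminus O(y')$ and $u'\in O(y')\setminus O(y)$, then $u,y,y',u'$ is an induced $4$-cycle. So the sets are nested. Finally, all parents have level $a$ and lie in one clique, so they coincide. ∎

We define $h=h_w$ to be $0$ at $w$ and outside $D$. For the other vertices, in order of decreasing age, put
$$F(y)=\{f\in O(y)\setminus\{t(y)\}:\ h(f)\ne c(f,t(y))\}$$
and
$$h(y)=\begin{cases}c(y,t(y))&\text{if }F(y)=\emptyset,\\ \text{the majority of }(c(y,f))_{f\in F(y)}&\text{otherwise.}\end{cases}\tag{6}$$
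Ties are resolved to $0$. Let $\mathcal H=\{h_w:w\in\Gamma\}$.

If $y$ is a neighbor of $w$ of lower level, then $O(y)=\{w\}$, and so
$$h_w(y)=c(y,w).\tag{7}$$

A vertex $u$ of a clique $K\subseteq D$ *deviates in $K$* if $h(u)\ne c(u,v)$ for all $v\in K\setminus\{u\}$. It then deviates in every subclique that contains it.

**Lemma B.2.** *At most $15$ vertices deviate in any clique contained in $D$.*

*Proof.* Otherwise there is a clique $K\subseteq D$ of $16$ vertices that all deviate. Choose one whose smallest age $a$ is as large as possible. Let $K_0$ be its set of vertices of age $a$, with common parent $t$.

By Lemma B.1, $C=\bigcup_{y\in K_0}O(y)$ is a clique. It contains $t$ and $K\setminus K_0$. All its ages exceed $a$, so at most $15$ of its vertices deviate. Every member of
$$F=\{f\in C\setminus\{t\}:h(f)\ne c(f,t)\}$$
deviates or is split in $C$. Hence $|F|\le16$. Note that $F(y)=F\cap O(y)$ for $y\in K_0$.

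Remove from $K$ the vertex $t$, if present, and the split vertex of the clique $K\cup\{t\}$, if any. The remaining set $K'$ has at least $14$ vertices, and each $u\in K'$ satisfies $h(u)\ne c(u,t)$. We bound its two parts.

*Older vertices.* Fix $y\in K_0$. Every $f\in K'\setminus K_0$ lies in $F(y)$. It also has $c(y,f)\ne h(y)$, because $y$ deviates in $K$. By (6), $|K'\setminus K_0|\le|F(y)|/2\le8$.

*Vertices of age $a$.* Let $y\in K'\cap K_0$. By (6), $F(y)$ is nonempty, and at least half of its members $f$ satisfy $c(y,f)\ne c(y,t)$.

Let $y'$ be another vertex of $K'\cap K_0$ with $O(y')\subseteq O(y)$. In the clique $\{y,y'\}\cup O(y')$, the vertex $y'$ is split, so by P2 the vertex $y$ is not. Thus $c(y,f)=c(y,t)$ for all $f\in F(y')$, which gives $|F(y')|\le|F(y)|/2$. The sets $O(y)$ are nested, and the sizes $|F(y)|$ lie between $1$ and $16$. Hence $|K'\cap K_0|\le5$.

So $|K'|\le13$, a contradiction. ∎

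### B.2 Its VC dimension

**Lemma B.3.** *Partition the vertices of an admissible graph into $W$, $C$ and $Z$, where $C$ is a clique and no edge joins $W$ to $Z$. The functions $h_w$ with $w\in W\cup C$ have at most $(2M+1)^{17}$ restrictions to $C\cup Z$.*

*Proof.* If $C\cap D=\emptyset$, the restriction is zero. Otherwise let $s$ be the highest vertex of $C\cap D$, and put
$$\Phi=\{f\in(C\cap D)\setminus\{s\}:h(f)\ne c(f,s)\},\qquad\Phi^+=\{f\in\Phi:a(f)>\ell(s)\}.$$
By Lemma B.2 and P2, $|\Phi|\le16$. As $|C|\le M$, there are at most $2M(2M+1)^{16}$ possible tuples $(s,h(s),\Phi,\Phi^+)$. We show that this tuple determines the restriction.

The set $C\cap D$ consists of the vertices of $C$ of level at most $\ell(s)$. So $h$ is determined on $C$.

A decreasing path from $w$ into $Z$ has a last vertex in $C$. Hence $D\cap Z$ consists of the vertices of $Z$ reachable from $s$ by decreasing paths within $C\cup Z$. It follows that $s$ determines $D\cap Z$, together with the age and parent of each $z\in D\cap Z$, and that $a(z)\le\ell(s)$.

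We now proceed by decreasing age.

- If $a(z)=\ell(s)$, then $t(z)=s$, and $F(z)$ is the set of neighbors of $z$ in $\Phi^+$.
- If $a(z)<\ell(s)$, then every vertex of $C\cap D$ is older than $z$. So $O(z)$ is determined, and by induction so is $F(z)$.

In both cases (6) determines $h(z)$. ∎

**Lemma B.4.** *For an admissible graph, $\mathcal H$ has VC dimension less than $d$.*

*Proof.* Suppose that a set $X_0$ of $d$ vertices is shattered, and choose $2^d$ roots that witness this. We first pass to a small subgraph.

For each chosen root $w$, let $U_w$ be the smallest set that contains $w$ and $X_0\cap D$, and contains $O(y)$ whenever it contains $y$. Ages increase strictly along this closure and $|O(y)|\le M$. Hence $|U_w|\le(d+1)M^{M+1}$. The subgraph $\Gamma'$ induced on $X_0\cup\bigcup_wU_w$ has at most $N$ vertices, so it is chordal by P1.

We check that computing $h_w$ in $\Gamma'$ does not change it on $X_0$. Use primes for objects computed in $\Gamma'$. We have $D'\subseteq D$ and $a'\le a$ on $D'$. Since $U_w$ is closed under parents, $U_w\subseteq D'$, and its vertices keep their ages and parents.

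For $y\in U_w$, the inequality $a'\le a$ gives $O'(y)\subseteq O(y)$, and $O(y)\subseteq U_w$ gives the reverse inclusion. By induction on age, $h_w'=h_w$ on $U_w$. Both vanish on $X_0\setminus D$. Thus $X_0$ is also shattered in $\Gamma'$.

A chordal graph has a tree decomposition whose bags are cliques. A centroid bag is a clique $C$ such that each component of $\Gamma'-C$ contains at most $d/2$ vertices of $X_0$ [21].

Group the roots by their component. Merge $C$ and all components that miss $X_0$ into one group, so that there are at most $d+1$ groups. By Lemma B.3, each group realizes at most $2^{d/2}(2M+1)^{17}$ patterns on $X_0$. Since $2M+1\le2^{d/40}$,
$$2^d\le(d+1)\,2^{d/2}\,2^{17d/40}.$$
This is false for $d\ge200$. ∎

### B.3 A symmetric admissible graph

Let $E$ be a finite set. An *$E$-group* is a finite group $G$ with a generating family indexed by $E$, in which each generator satisfies $e^2=1$. For $\alpha\subseteq E$, let $G_\alpha$ be the subgroup generated by $\alpha$.

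A *coset cycle* of length $r\ge2$ is a cyclic sequence $(g_i,\alpha_i)_{i\in\mathbb Z/r\mathbb Z}$ such that, for all $i$,
$$g_{i+1}\in g_iG_{\alpha_i}\qquad\text{and}\qquad g_iG_{\alpha_{i-1}\cap\alpha_i}\cap g_{i+1}G_{\alpha_i\cap\alpha_{i+1}}=\emptyset.$$
An element $g\in(G_\alpha\cap G_\beta)\setminus G_{\alpha\cap\beta}$ gives the cycle $(1,\alpha),(g,\beta)$. So the absence of cycles of length two implies
$$G_\alpha\cap G_\beta=G_{\alpha\cap\beta}.\tag{8}$$

The next lemma and its method are due to Otto [17]. We include a proof of the form we need.

**Lemma B.5.** *For every $E$-group $G_0$, there is an $E$-group $G$ with no coset cycle of length at most $N$, together with a homomorphism $G\to G_0$ that respects the generators.*

*Proof.* A *chain* consists of cosets $C_i=g_iG_{\alpha_i}$ for $1\le i\le r\le N$, with $g_{i+1}\in C_i$ for $i<r$. We require that consecutive *joints* $J_i=g_{i+1}G_{\alpha_i\cap\alpha_{i+1}}$ be disjoint.

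The *unfolding* of a chain is the disjoint union of the $C_i$, with the two copies of each joint identified. Each $e\in E$ acts on it as an involution: by right multiplication on those $C_i$ with $e\in\alpha_i$, and trivially on the remaining points.

Call $G$ *$k$-good* if every word equal to $1$ in $G$ acts trivially on every unfolding in which all $|\alpha_i|<k$. Every $E$-group is $1$-good. Let $G$ be $k$-good, and let $\beta\subseteq E$ with $|\beta|\le k$.

*(i) No coset cycle of length at most $N$ has all $\alpha_i\subseteq\beta$.* If some $\alpha_i=\beta$, then $g_iG_{\alpha_{i-1}\cap\alpha_i}$ contains $g_{i-1}$, which violates disjointness. So all $|\alpha_i|<k$. Cut the cycle open into a chain, and write each $g_i^{-1}g_{i+1}$ as a word over $\alpha_i$. The concatenation equals $1$ in $G$, yet it moves the copy of $g_1$ in $C_1$ to the copy in $C_r$. These differ because $g_1\notin J_1$, contradicting goodness. In particular, (8) holds for subsets of $\beta$.

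*(ii) A word over $\beta$ equal to $1$ in $G$ acts trivially on every unfolding in which all $|\alpha_i|\le k$.* Split each $C_i$ into cosets of $G_{\beta\cap\alpha_i}$, which we call pieces. By (i) applied to $\alpha_i$ and $\alpha_{i+1}$, a piece of $C_i$ or $C_{i+1}$ meets $J_i$ in at most one coset of $G_{\beta\cap\alpha_i\cap\alpha_{i+1}}$. Hence each orbit of the letters in $\beta$ is the unfolding of a chain of pieces. If one of these pieces has $\beta\subseteq\alpha_i$, it is the whole orbit and the claim is clear. Otherwise $k$-goodness applies.

Now let $\hat G$ be the group generated by the action of $E$ on $G$ and on the finitely many unfoldings in which all $|\alpha_i|\le k$. By (ii), the projection $\hat G\to G$ is injective on $\hat G_\beta$ whenever $|\beta|\le k$. So every chain in $\hat G$ with all $|\alpha_i|\le k$ projects to a chain in $G$ with an isomorphic unfolding. Thus $\hat G$ is $(k+1)$-good.

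Iterate from $G_0$ until $k=|E|$, and apply (i). ∎

**The graph.** Let $\Omega$ be the set of binary arrays $(\omega_{ij})_{i\ne j\in[M]}$ with at most one nonconstant row. Let $E$ be the set of triples $e=(\omega,\omega',\Lambda)$, where $\Lambda\subseteq[M]$ and $\omega,\omega'\in\Omega$ agree on all entries with $i,j\in\Lambda$. Let $e$ act on $\Omega$ by exchanging $\omega$ and $\omega'$ and fixing all other arrays.

Lemma B.5 gives an $E$-group $G$ with no coset cycle of length at most $N$, acting on $\Omega$ from the right in this way. The action is transitive, since $\Lambda=\emptyset$ is allowed. Fix $\omega^*\in\Omega$ and put $\omega(g)=\omega^*g$.

Let $E_i$ be the set of triples with $i\in\Lambda$. The vertices of $\Gamma$ of level $i$ are
$$v_i(g)=(i,\,gG_{E_i}),\qquad g\in G.$$
Two distinct vertices are adjacent when their cosets intersect. Set
$$c(v_i(g),v_j(g))=\omega(g)_{ij}.$$
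This is well defined by (8), because every generator in $E_i\cap E_j$ preserves the entry $(i,j)$ of every array.

**Lemma B.6.** *$\Gamma$ is admissible.*

*Proof.* Suppose that cosets $C_1,\dots,C_r$ form an induced cycle with $4\le r\le N$. Choose $g_i\in C_{i-1}\cap C_i$. Since $C_{i-1}\cap C_{i+1}=\emptyset$, these elements form a coset cycle. This proves P1.

In the same way, three pairwise intersecting cosets of subgroups $G_\alpha$ have a common element, as otherwise they give a coset cycle of length three. By (8), a nonempty intersection of two such cosets is again such a coset. By induction, the cosets of any clique have a common element $g$. A split vertex of that clique corresponds to a nonconstant row of $\omega(g)$. This proves P2. ∎

### B.4 The hard distributions

The input space is the vertex set of $\Gamma$, and $\mathcal H$ is the class from B.1. By Lemmas B.4 and B.6, its VC dimension is less than $d$.

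For $\sigma\in\{0,1\}^M$, let $\omega_\sigma$ be the array whose $i$th row is constantly $\sigma_i$. The prior draws the bits $\sigma_i$ independently with mean $\gamma$, and then draws $g$ uniformly subject to $\omega(g)=\omega_\sigma$. The law $P_g$ is uniform on the labeled examples
$$(v_i(g),\sigma_i),\qquad1\le i\le M-1.$$
By (7), these labels are given by $h_w$ with $w=v_M(g)$.

**Proof of (a).** Suppose a block contains two distinct vertices. Then the label of each of its vertices $u$ equals $c(u,v)$ for any other vertex $v$ in the block. The detector computes these labels and returns the first consistent member of $\mathcal H$. If this is not possible, it returns a fixed member.

A block consists of a single repeated vertex with probability at most $2^{1-m}$. The classical bound for consistent learners [20] now gives expected error at most $\varepsilon$ for $m=O(\frac d\varepsilon\log\frac1\varepsilon)$.

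**Proof of (b).** Draw $(\sigma,g)$ from the prior, and draw two samples $S,S'$ of size $n$ from $P_g$. Let $I$ and $I'$ be their sets of levels, and draw an independent uniform $j\in[M-1]$. Call the draw *good* if $I$, $I'$ and $\{j\}$ are pairwise disjoint. It fails to be good with probability
$$\eta\le\frac{n^2+2n}{M-1}\le12n^2\,2^{-d/40}.$$

Condition on $\sigma$, on $j$ and on the two sequences of levels, and suppose the draw is good. Let $\sigma^b$ be $\sigma$ with its $j$th bit set to $b$. Let $\omega'\in\Omega$ be $\omega_\sigma$ with row $j$ replaced by the row that is $0$ on $I$ and $1$ elsewhere. The following three triples belong to $E$:
$$e=(\omega_\sigma,\omega',[M]\setminus\{j\}),\qquad e_0=(\omega',\omega_{\sigma^0},I\cup\{j\}),\qquad e_1=(\omega',\omega_{\sigma^1},I'\cup\{j\}).$$
Put
$$x=v_j(ge),\qquad g_0=gee_0,\qquad g_1=gee_1.$$

Right multiplication is a bijection of $G$. Hence $g_b$ is uniform subject to $\omega(g_b)=\omega_{\sigma^b}$.

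A generator preserves the vertices whose levels lie in its set $\Lambda$. Therefore $x=v_j(g_0)=v_j(g_1)$. For the same reason, $S$ is the labeled sample from $P_{g_0}$ with the first sequence of levels, and $S'$ is the labeled sample from $P_{g_1}$ with the second.

Thus, given the levels, $(S,x)$ is distributed exactly as a training sample and test input under the labeling $\sigma^0$. Likewise, $(S',x)$ is distributed exactly as a training sample and test input under $\sigma^1$. On the other hand, $S$ and $S'$ were drawn from the same law $P_g$, and
$$\mathbb 1\{R_S(x)=0\}+\mathbb 1\{R_{S'}(x)=1\}\le1+\mathbb 1\{R_S\text{ and }R_{S'}\text{ contradict each other}\}.$$

Now average over $\sigma$, $j$ and the levels, bounding the two success probabilities by $1$ each when the draw is not good. Since $\sigma^b$ has the law of $\sigma$ given $\sigma_j=b$, we obtain
$$\mathbb P(\hat Y=0\mid Y=0)+\mathbb P(\hat Y=1\mid Y=1)\le(1-\eta)+\delta+2\eta=1+\delta+\eta.\qquad\blacksquare$$
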